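\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{Maximal and Average Error Differ for Almost Every Two-User Multiple-Access Channel\\ That Beats Time Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

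\begin{abstract}
For any finite alphabets and Lebesgue-almost every two-user discrete memoryless (DM) multiple-access channel (MAC), the maximal-error capacity region with deterministic encoders is shown to equal the average-error region if and only if time division achieves the latter. This follows from a new converse, which holds for almost every channel and almost every weight at which no single user attains the weighted sum capacity: every long code close enough to that capacity has a message pair whose probability of correct decoding is exponentially small. The ordinary sum capacity is covered when there are at least as many outputs as input pairs. Near the same parts of the boundary, the maximal-error reliability function with private encoder randomness is expressed exactly through the average-error reliability function. There, guaranteeing an exponent $E$ to every message pair costs exactly $E$ nats of total rate.
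\end{abstract}

\section{Introduction}\label{intro}

A communication system can be required to work well for a typical message, or to work well for every message. How much does the second guarantee cost? With one transmitter it costs nothing, either in capacity or in error exponent, because the worse half of the codewords can be discarded. With two separate transmitters, the unreliable objects are pairs of codewords, and a pair cannot be discarded on its own.

We study this question for the two-user DM-MAC, given by a stochastic matrix\footnote{All alphabets are finite, and $\X,\Y,\Z$ have at least two letters each. Logarithms are natural. ``Almost every channel'' refers to Lebesgue measure on the stochastic matrices with the given alphabets.} $W:\X\times\Y\to\Z$ that acts on blocks by
\begin{equation}
W^n(\bz|\bx,\by)\triangleq\prod_{t=1}^n W(z_t|x_t,y_t).
\end{equation}
Its average-error capacity region $\R_{av}$ was found by Ahlswede~\cite{Ahlswede71} and Liao~\cite{Liao}. It consists of the nonnegative pairs that satisfy
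\begin{subequations}
\begin{align}
R_X&\le I(X\wedge Z|Y,U),\\
R_Y&\le I(Y\wedge Z|X,U),\\
R_X+R_Y&\le I(XY\wedge Z|U)
\end{align}
\end{subequations}
for some inputs with $X-U-Y$. The maximal-error capacity region $\R_m$, for deterministic encoders, is unknown. It lies between the time-division triangle and $\R_{av}$.

Dueck~\cite{Dueck} showed that $\R_m\ne\R_{av}$ for a specially constructed noiseless channel, and Ahlswede and Cai~\cite{AC} studied list codes for a class that contains it. For the noiseless binary adder channel, a gap at the corner points was found by Urbanke and Li~\cite{UL}, and a gap in the sum rate by Zhang~\cite{Zhang} (see also Yu~\cite{Yu}). These arguments use the combinatorics of the particular channel. The converses for general channels do not separate the two regions. The sphere packing bound of Nazari, Pradhan and Anastasopoulos~\cite{NPA08} for maximal error allows a positive exponent throughout the interior of $\R_{av}$. The maximal-error bound of Wei and Kosut~\cite{WK}, and the recent average-error bound of Yavas and Tan~\cite{YT}, back off from its boundary by a rate of order $n^{-1/2}$. To our knowledge, it has remained open whether Dueck's example is the exception or the rule.

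The two reliability functions were compared by Nazari, Pradhan and Anastasopoulos~\cite{NPA10}, whose paper is our starting point. Their Lemma~5 gives
\begin{equation}\label{npa}
E^*_{av}(R_X,R_Y)-\min\{R_X,R_Y\}\le E^*_m(R_X,R_Y)\le E^*_{av}(R_X,R_Y).
\end{equation}
When the exponent is smaller than both rates, \eqref{npa} does not even decide whether $E_m^*$ is positive. It is also known that privately randomized encoders achieve all of $\R_{av}$ under maximal error, and Cai~\cite{Cai} showed that a key of negligible rate suffices. Noorzad, Effros and Langberg~\cite{NEL} proved a similar result for negligible cooperation. These results concern capacity and leave the exponent undetermined.

We show that Dueck's example is the rule. For all alphabet sizes and almost every channel, $\R_m=\R_{av}$ only if $\R_{av}$ is the time-division triangle. The gap appears at every face of $\R_{av}$ that satisfies a single-letter regularity condition. For almost every channel, this condition holds in almost every direction in which $\R_{av}$ extends beyond the triangle. Near such a face, for a positive channel with distinct rows, we replace \eqref{npa} by an identity that is valid for any rates of private randomness. We do not determine $\R_m$, and the size of the gap comes from a compactness argument and is not explicit.

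Section~\ref{prelim} fixes the notation. Section~\ref{main} contains the converse and its consequence for almost every channel. Section~\ref{exact} relates the two reliability functions. The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{prelim}

We write $W_{xy}\triangleq W(\cdot|x,y)$ for the rows of $W$, and $w$ for its smallest entry. The channel is \emph{positive} if $w>0$. Relative entropy is denoted by $D(\cdot\|\cdot)$ and Hamming distance by $d_H$.

\begin{definition}
An $(n,M_X,M_Y)$ code consists of words $\bx_i\in\X^n$, words $\by_j\in\Y^n$, and disjoint sets $D_{ij}\subset\Z^n$, for $1\le i\le M_X$ and $1\le j\le M_Y$. Its average and maximal error probabilities are the mean and the maximum of $e_{ij}\triangleq W^n(D_{ij}^c|\bx_i,\by_j)$.
\end{definition}

\begin{definition}
In a randomized code, the words are replaced by distributions $\alpha_i$ on $\X^n$ and $\beta_j$ on $\Y^n$, and
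\begin{equation}
e_{ij}\triangleq\sum_{\bx,\by}\alpha_i(\bx)\beta_j(\by)W^n(D_{ij}^c|\bx,\by).
\end{equation}
The code has randomness rates $\rho=(\rho_X,\rho_Y)\in[0,\infty]^2$ if each $\alpha_i$ is supported on at most $e^{n\rho_X}$ words and each $\beta_j$ on at most $e^{n\rho_Y}$ words.
\end{definition}

\begin{definition}
For $R=(R_X,R_Y)$, $E^*_{av}(R)$ is the supremum of all $E\ge0$ such that, for every $\epsilon>0$ and infinitely many $n$, some code has $M_X\ge e^{n(R_X-\epsilon)}$, $M_Y\ge e^{n(R_Y-\epsilon)}$ and average error at most $e^{-n(E-\epsilon)}$. The function $E_m^*(R;\rho)$ is defined in the same way, using the maximal error of randomized codes with randomness rates $\rho$.
\end{definition}

Deterministic encoders correspond to $\rho=(0,0)$. Both functions are upper semicontinuous in $R$ by definition. The function $E^*_{av}$ vanishes outside $\R_{av}$ and is positive in its interior~\cite{LH}.

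Let $C_X$ be the largest of the capacities of the channels $W(\cdot|\cdot,y)$, $y\in\Y$, and define $C_Y$ symmetrically. The time-division region $\R_{td}$ is the triangle with vertices $(0,0)$, $(C_X,0)$ and $(0,C_Y)$. For input distributions $p$ on $\X$ and $q$ on $\Y$, define
\begin{align}
Q_y&\triangleq\sum_xp(x)W_{xy},& d_1(x,y)&\triangleq D(W_{xy}\|Q_y),\\
Q&\triangleq\sum_yq(y)Q_y,& d_2(x,y)&\triangleq D(W_{xy}\|Q).
\end{align}
The means of $d_1$ and $d_2$ under $p\times q$ are $I_1(p,q)=I(X\wedge Z|Y)$ and $I_2(p,q)=I(XY\wedge Z)$. For a weight $\mu\in(0,1]$, put $J_\mu\triangleq(1-\mu)I_1+\mu I_2$. The weighted sum capacity is
\begin{equation}
G(\mu)\triangleq\max_{R\in\R_{av}}(R_X+\mu R_Y)=\max_{p,q}J_\mu(p,q).
\end{equation}
Let $\Opt_\mu$ be the compact set of maximizing pairs $(p,q)$, and let $G_m(\mu)$ be the maximum of $R_X+\mu R_Y$ over $\R_m$. The remaining directions are obtained by exchanging the users. The set of active constraints is $\K\triangleq\{1,2\}$ if $\mu<1$, and $\K\triangleq\{2\}$ if $\mu=1$. A function on $A\times B$ is \emph{additive} if it has the form $a(x)+b(y)$.

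\begin{definition}\label{regular}
A weight $\mu\in(0,1]$ is regular for a positive channel $W$ if all $(p,q)\in\Opt_\mu$ have the same supports $A\subset\X$ and $B\subset\Y$, and each of them satisfies the following conditions.
\begin{itemize}
\item[(a)] If $\mu<1$, the vectors $(W_{xy})_{y\in B}\in\mathbb{R}^{B\times\Z}$, $x\in A$, are linearly independent, and so are the vectors $Q_y$, $y\in B$. If $\mu=1$, the rows $W_{xy}$, $(x,y)\in A\times B$, are linearly independent.
\item[(b)] For some $k\in\K$, the function $d_k$ is not additive on $A\times B$.
\end{itemize}
\end{definition}

Condition (b) forces $|A|,|B|\ge2$.

\begin{definition}
Let $\bU$ and $\bV$ be random words of length $n$ over a fixed alphabet, where $n\to\infty$ along some sequence. We write $\bU\approx\bV$ if their laws can be coupled so that $\Ex\,d_H(\bU,\bV)=o(n)$. We write $\bU^\delta$ for the word obtained by keeping each letter of $\bU$ independently with probability $\delta$, and replacing it by $*$ otherwise.
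\end{definition}

The relation $\approx$ is transitive. It is preserved when both words pass through the same memoryless, possibly time-varying, channel. It is also preserved by pairing independent words, and by conditioning a word on an event of probability $1-o(1)$.

\begin{fact}\label{marton}
Let $\bV$ have a product law $\pi$. Some coupling satisfies $\Ex\,d_H(\bU,\bV)\le\sqrt{nD(P_\bU\|\pi)/2}$. Conversely, if all letter probabilities of $\pi$ are bounded away from zero, then $\bU\approx\bV$ implies $D(P_\bU\|\pi)=o(n)$.
\end{fact}

The first part is Marton's inequality~\cite{Marton}. For the second, Fano's inequality gives $H(\bU)=H(\bV)+o(n)$, and $\log\pi$ is Lipschitz in $d_H$ with a bounded constant.

\section{Main Result}\label{main}

The sphere packing argument of \cite{NPA10} examines the dominant joint type of a code. Under maximal error, the rare joint types must obey a packing bound as well. Suppose that $d_2$ is not additive. Then a perturbation of size $\epsilon$ of the joint type, with the marginals held fixed, can lower the mutual information by order $\epsilon$. In a random code, the rate of the pairs having that type is lower only by order $\epsilon^2$. There are therefore too many such pairs for all of them to be decoded. The difficulty is to show that no design of the two codebooks avoids these pairs.

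Three lemmas do this. The first is a packing bound. It is a version of Augustin's converse, in the form used by Polyanskiy and Verd\'u~\cite{PV} to study the output distributions of good codes.

\begin{lemma}\label{packing}
Let $W$ be positive, and let $P$ be a mixture of product distributions on $\Z^n$ whose factors have all entries at least $w$. If the sets $D_l$ are disjoint and $W^n(D_l|\bx_l,\by_l)\ge e^{-n\gamma}$ for every $l$, then
\begin{equation}
\sum_l\exp\{-D(W^n(\cdot|\bx_l,\by_l)\|P)\}\le2e^{n(\gamma+\xi)},\qquad
\xi\triangleq\sqrt{2\gamma+\tfrac{2\log2}{n}}\,\log\tfrac1w .
\end{equation}
\end{lemma}

Lemma~\ref{packing} implies that the output of a code near capacity is almost memoryless. The codewords themselves are far from memoryless. The next lemma shows that a sparse sample of their letters, still of linear size, is almost memoryless. Its proof is the usual tensorization argument for less noisy channels~\cite{KM}, with a fixed reference input.

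\begin{lemma}\label{transfer}
Consider a compact family of pairs $(\pi,T)$ on fixed alphabets, where $T$ is a channel with linearly independent rows, and the input distribution $\pi$ and the output distribution $\pi T$ have full support. There is a $\delta_0\in(0,\frac12]$ with the following property. Let $(\pi_t,T_t)$, $1\le t\le n$, belong to the family, let $\bU_*\sim\prod_t\pi_t$, and let $T(\bU)$ denote the output of $\prod_tT_t$ with input $\bU$. If $T(\bU)\approx T(\bU_*)$, then $\bU^\delta\approx\bU_*^\delta$ for every fixed $\delta\in(0,\delta_0]$.
\end{lemma}

The third lemma shows that two independent words with this property always have exponentially significant atypical pairs.

\begin{lemma}\label{fluct}
Fix $\delta\in(0,1)$ and $F>0$. Let $\bU\in A^n$ and $\bV\in B^n$ be independent, with $\bU^\delta\approx\bU_*^\delta$ and $\bV^\delta\approx\bV_*^\delta$, where $\bU_*\sim\prod_tp_t$ and $\bV_*\sim\prod_tq_t$. Let $f_t:A\times B\to[-F,F]$ satisfy
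\begin{equation}\label{centered}
\sum_xp_t(x)f_t(x,y)=0\ \text{ for all }y,\qquad\sum_yq_t(y)f_t(x,y)=0\ \text{ for all }x.
\end{equation}
Then, for every fixed $0<\lambda\le\delta^2/(2F)$,
\begin{equation}
\log\Ex\exp\Big\{\lambda\sum_tf_t(U_t,V_t)\Big\}\ge\frac{\lambda^2}{6}\sum_t\Ex_{p_t\times q_t}[f_t^2]-o(n).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{packing}--\ref{fluct}]
See Appendix A.1.
\end{proof}

Yavas and Tan~\cite{YT} also pass from the output divergence to the inputs in order to control the interaction of the two codewords. They control covariances and obtain a Gaussian approximation at scale $\sqrt n$. A loss in capacity requires deviations of order $n$, which Lemmas~\ref{transfer} and~\ref{fluct} supply.

\begin{theorem}\label{converse}
Let $\mu$ be regular for a positive channel $W$. There is a $\gamma>0$ such that, for all sufficiently large $n$, every $(n,M_X,M_Y)$ code with
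\begin{equation}
\log M_X+\mu\log M_Y\ge n(G(\mu)-\gamma)
\end{equation}
has a message pair $(i,j)$ with $W^n(D_{ij}|\bx_i,\by_j)\le e^{-n\gamma}$. In particular, $G_m(\mu)\le G(\mu)-\gamma$.
\end{theorem}
\begin{proof}
See Appendix A.2.
\end{proof}

As an example, fix $\mu\in(0,1)$. For the binary adder channel $Z=X+Y$, the only maximizer of $J_\mu=(1-\mu)H(X)+\mu H(Z)$ is the uniform pair. It satisfies (a). It also satisfies (b), since $d_2(x,y)$ equals $\log4$ for $x=y$ and $\log2$ otherwise. By continuity, $\mu$ is regular for every positive channel on these alphabets that is close enough to the adder channel.

We now show that regularity is typical whenever both users are needed.

\begin{theorem}\label{generic}
Fix any alphabets $\X,\Y,\Z$. For almost every $W$, almost every $\mu\in(0,1)$ with $G(\mu)>\max\{C_X,\mu C_Y\}$ is regular. If $|\Z|\ge|\X||\Y|$, then $\mu=1$ is regular for almost every $W$ with $G(1)>\max\{C_X,C_Y\}$.
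\end{theorem}
\begin{proof}
See Appendix A.3.
\end{proof}

Together, the two theorems decide when the error criteria agree, outside a null set of channels.

\begin{theorem}\label{dichotomy}
Fix any alphabets $\X,\Y,\Z$. For almost every $W$,
\begin{equation}\label{regions}
\R_m=\R_{av}\quad\Longleftrightarrow\quad\R_{av}=\R_{td}.
\end{equation}
Moreover, for almost every $W$ and almost every $\mu\in(0,1)$,
\begin{equation}\label{weights}
G_m(\mu)=G(\mu)\quad\Longleftrightarrow\quad G(\mu)=\max\{C_X,\mu C_Y\}.
\end{equation}
If $|\Z|\ge|\X||\Y|$, then \eqref{weights} also holds at $\mu=1$ for almost every $W$.
\end{theorem}
\begin{proof}
The implications from right to left follow from $\R_{td}\subset\R_m\subset\R_{av}$. Theorems~\ref{converse} and~\ref{generic} give the other implication in \eqref{weights}, and its counterpart with the users exchanged. Suppose $\R_{av}\ne\R_{td}$. The support functions of these convex sets are continuous, so they differ on an open set of positive directions. After exchanging the users if necessary, $G(\mu)>\max\{C_X,\mu C_Y\}$ on an interval in $(0,1)$. By \eqref{weights}, $G_m(\mu)<G(\mu)$ at almost every point of that interval.
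\end{proof}

Whether \eqref{weights} holds at $\mu=1$ for almost every channel with a smaller output alphabet is left open.

\section{An Exact Relation Between the Reliability Functions}\label{exact}

An encoder with private randomness can merge several codewords into one message and choose among them at random. This dilutes the bad pairs, at a price in rate. Such groupings appear in \cite{Cai} and \cite{NEL}. The following version keeps track of the exponent and lets the users share the price.

\begin{lemma}\label{binning}
Let an $(n,M_X,M_Y)$ code for any DM-MAC have average error $\epsilon$. Put $L=1+\log(M_XM_Y)$, $M_X'=\lceil M_X/2\rceil$ and $M'_Y=\lceil M_Y/2\rceil$. For all positive integers $K_X\le M_X'$ and $K_Y\le M_Y'$, there is a randomized code with $\lfloor M_X'/K_X\rfloor$ and $\lfloor M_Y'/K_Y\rfloor$ messages, with supports of sizes at most $K_X$ and $K_Y$, whose maximal error is at most
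\begin{equation}
16L\epsilon+\frac{L^2}{K_XK_Y}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.4.
\end{proof}

Near a regular face, no other use of randomness does better. If the encoders put much weight on small Hamming balls, Theorem~\ref{converse} applies to the centers of those balls. If they do not, the randomness can be turned into additional decodable messages.

\begin{theorem}\label{law}
For every DM-MAC, every $R$ and every $\rho\in[0,\infty]^2$,
\begin{equation}\label{identity}
E_m^*(R;\rho)\ge\max\big\{r_X+r_Y:\ 0\le r_X\le\rho_X,\ 0\le r_Y\le\rho_Y,\ E^*_{av}(R+r)\ge r_X+r_Y\big\},
\end{equation}
where $r=(r_X,r_Y)$. Suppose that $W$ is positive, its rows are distinct, and $\mu$ is regular. Then there is an $\eta>0$ such that \eqref{identity} holds with equality for all $\rho$ and all $R$ with $R_X+\mu R_Y>G(\mu)-\eta$.
\end{theorem}
\begin{proof}
See Appendix A.4.
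\end{proof}

For $E>0$, let $S_{av}(E)$ be the largest value of $R_X+\mu R_Y$ subject to $E^*_{av}(R)\ge E$. Let $S_m(E)$ be the largest value subject to $E_m^*(R;(\infty,\infty))\ge E$. The next result shows that unlimited private randomness, which restores the capacity region, does not restore the reliability function.

\begin{corollary}
If $W$ is positive, its rows are distinct, and $\mu$ is regular, then for all sufficiently small $E>0$,
\begin{equation}
S_m(E)=S_{av}(E)-\mu E .
\end{equation}
\end{corollary}
\begin{proof}
We have $S_{av}(E)\to G(\mu)$ as $E\to0$. Also $G(\mu)>C_X$, since otherwise some maximizer would have $|B|=1$. Let $R'$ attain $S_{av}(E)$. Since $R_X'\le C_X$, for small $E$ we have $R_Y'\ge E$ and $S_{av}(E)-\mu E>G(\mu)-\eta$. Taking $r=(0,E)$ and $R=R'-r$ in \eqref{identity} gives $S_m(E)\ge S_{av}(E)-\mu E$.

Hence \eqref{identity} is an equality at a pair $R$ that attains $S_m(E)$. This gives an $r$ with $E^*_{av}(R+r)\ge r_X+r_Y\ge E$. Therefore $S_{av}(E)\ge S_m(E)+r_X+\mu r_Y\ge S_m(E)+\mu E$.
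\end{proof}

\section{Appendix}

\subsection{Appendix A.1}

\emph{Proof of Lemma \ref{packing}.} Put $\ell(\bz)=\log[W^n(\bz|\bx_l,\by_l)/P(\bz)]$. Its mean under $W^n(\cdot|\bx_l,\by_l)$ is $m_l\triangleq D(W^n(\cdot|\bx_l,\by_l)\|P)$. Changing one letter of $\bz$ changes $\ell$ by at most $2\log(1/w)$. By McDiarmid's inequality, the event $\{\ell>m_l+n\xi\}$ has probability at most
\[
\exp\Big\{-\frac{n\xi^2}{2\log^2(1/w)}\Big\}=\tfrac12e^{-n\gamma}.
\]
The part of $D_l$ outside this event has probability at least $\frac12e^{-n\gamma}$, so $P(D_l)\ge\frac12e^{-n\gamma-m_l-n\xi}$. The claim follows from $\sum_lP(D_l)\le1$. \qed

\emph{Proof of Lemma \ref{transfer}.} By Pinsker's inequality, linear independence and compactness, $D(\pi'T\|\pi T)\ge c\|\pi'-\pi\|_2^2$ for all distributions $\pi'$, with one constant $c>0$ for the whole family. Also $D(\pi'\|\pi)\le\|\pi'-\pi\|_2^2/\min_u\pi(u)$. Thus, for some $\delta_0\in(0,\frac12]$ and all $\delta\le\delta_0$,
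\begin{equation}\label{oneletter}
D(\pi'T\|\pi T)\ge\delta D(\pi'\|\pi).
\end{equation}
The right side is the divergence between the outputs of the erasure channel with inputs $\pi'$ and $\pi$.

Replace the channels $T_t$ by this erasure channel, one coordinate at a time, and consider the divergence between the output laws produced by $\bU$ and $\bU_*$. By the chain rule, it is the divergence of the outputs other than the $t$th, plus a conditional divergence for the $t$th output. The first term does not depend on the channel in position $t$. Given the other outputs, the $t$th letter of $\bU_*$ still has law $\pi_t$. So \eqref{oneletter}, with $\pi'$ the conditional law of $U_t$, shows that the replacement does not increase the second term. Therefore
\[
D(P_{\bU^\delta}\|P_{\bU_*^\delta})\le D(P_{T(\bU)}\|P_{T(\bU_*)}).
\]
By Fact~\ref{marton}, the right side is $o(n)$, and then $\bU^\delta\approx\bU_*^\delta$. \qed

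\emph{Proof of Lemma \ref{fluct}.} On $A\times B$ define
\[
u_t=\frac{\lambda f_t}{\delta^2},\qquad v_t=\frac{e^{\lambda f_t}-1-\lambda f_t}{\delta^2},
\]
and set $u_t=v_t=0$ if either argument is $*$. For $|s|\le1$ we have $s^2/3\le e^s-1-s\le s^2$. Hence $|u_t|\le\frac12$, $0\le v_t\le\frac14$, and $g_t\triangleq1+u_t+v_t\in[\frac12,2]$. Erase $\bU$ and $\bV$ independently. Averaging over the erasures gives the exact identity
\begin{equation}\label{erasureid}
\Ex\exp\Big\{\lambda\sum_tf_t(U_t,V_t)\Big\}=\Ex\prod_tg_t(U_t^\delta,V_t^\delta).
\end{equation}

Let $\sigma_t$ be the product of the laws of the $t$th letters of $\bU_*^\delta$ and $\bV_*^\delta$. By \eqref{centered}, $\tau_t\triangleq(1+u_t)\sigma_t$ is a distribution with the same marginals as $\sigma_t$. Draw $(\bU',\bV')\sim\prod_t\tau_t$. Using the couplings in the hypothesis, extend this pair to a Markov chain
\[
\tilde\bU-\bU'-\bV'-\tilde\bV
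\]
in which $\tilde\bU$ has the law of $\bU^\delta$, $\tilde\bV$ has the law of $\bV^\delta$, and $\Ex\,d_H(\tilde\bU,\bU')+\Ex\,d_H(\tilde\bV,\bV')=o(n)$.

The expectation on the right of \eqref{erasureid} is under the product of the laws of $\tilde\bU$ and $\tilde\bV$. By the Gibbs variational inequality, its logarithm is at least
\begin{align*}
\Ex\sum_t\log g_t(\tilde U_t,\tilde V_t)-I(\tilde\bU\wedge\tilde\bV)
&\ge\sum_t\big[\Ex_{\tau_t}\log g_t-D(\tau_t\|\sigma_t)\big]-o(n)\\
&=\sum_t\Ex_{\sigma_t}\Big[(1+u_t)\log\Big(1+\frac{v_t}{1+u_t}\Big)\Big]-o(n).
\end{align*}
The inequality uses the boundedness of $\log g_t$ and data processing. Since $\log(1+s)\ge s/2$ on $[0,1]$, the $t$th term is at least $\frac12\Ex_{\sigma_t}v_t\ge\frac{\lambda^2}{6}\Ex_{p_t\times q_t}[f_t^2]$. \qed

\subsection{Appendix A.2}

Suppose Theorem~\ref{converse} is false. Then, along a sequence $n\to\infty$, there are codes with
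\begin{equation}\label{assume}
\log M_X+\mu\log M_Y\ge nG(\mu)-o(n),\qquad\min_{i,j}W^n(D_{ij}|\bx_i,\by_j)\ge e^{-o(n)}.
\end{equation}
Let $\bX$ and $\bY$ be the codewords of independent uniform messages, and let $\bZ$ be the output. Put $N_1=M_X$ and $N_2=M_XM_Y$.

\emph{Step 1: the output is almost memoryless.} Let $\bar p_t$ and $\bar q_t$ be the laws of $X_t$ and $Y_t$. Apply Lemma~\ref{packing} for each fixed $j$ with $P=P_{\bZ|\bY=\by_j}$, and then to all pairs with $P=P_\bZ$. Jensen's inequality and memorylessness give
\begin{align}
\log N_1-o(n)&\le I(\bX\wedge\bZ|\bY)\le\sum_tI_1(\bar p_t,\bar q_t),\label{c1}\\
\log N_2-o(n)&\le I(\bX\bY\wedge\bZ)\le\sum_tI_2(\bar p_t,\bar q_t).\label{c2}
\end{align}
Add these with weights $1-\mu$ and $\mu$, and compare with \eqref{assume}. Since $J_\mu\le G(\mu)$, each chain with positive weight is tight up to $o(n)$, and $\sum_t[G(\mu)-J_\mu(\bar p_t,\bar q_t)]=o(n)$.

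Let $(p_t,q_t)$ be a point of $\Opt_\mu$ nearest to $(\bar p_t,\bar q_t)$. By compactness, the sum over $t$ of the distances between these pairs is $o(n)$. Write $Q_{t,y}$, $Q_t$, $d_{k,t}$ and $I_{k,t}$ for the quantities of Section~\ref{prelim} at $(p_t,q_t)$. By uniform continuity,
\begin{equation}\label{tight}
\log N_k=\sum_tI_{k,t}+o(n),\qquad k\in\K.
\end{equation}
Since $0\le d_{k,t}\le\log(1/w)$, we also have $\sum_t\Ex\,d_{k,t}(X_t,Y_t)=\sum_tI_{k,t}+o(n)$. Hence
\begin{equation}\label{out2}
D\Big(P_\bZ\Big\|\prod_tQ_t\Big)=\sum_t\Ex\,d_{2,t}(X_t,Y_t)-I(\bX\bY\wedge\bZ)=o(n),
\end{equation}
and, if $\mu<1$,
\begin{equation}\label{out1}
\Ex\,D\Big(P_{\bZ|\bY}\Big\|\prod_tQ_{t,Y_t}\Big)=\sum_t\Ex\,d_{1,t}(X_t,Y_t)-I(\bX\wedge\bZ|\bY)=o(n).
\end{equation}

\emph{Step 2: sparse samples of the inputs are almost memoryless.} Form $\hat\bX$ from $\bX$ by replacing each letter outside $A$ with a fixed letter of $A$. Form $\hat\bY\in B^n$ in the same way. The expected number of replacements is $o(n)$. Let $\bX_*\sim\prod_tp_t$ and $\bY_*\sim\prod_tq_t$ be independent of each other and of the messages. We claim that, for some fixed $\delta>0$,
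\begin{equation}\label{sparse}
\hat\bX^\delta\approx\bX_*^\delta,\qquad\hat\bY^\delta\approx\bY_*^\delta.
\end{equation}
Each use of Lemma~\ref{transfer} below involves a family indexed continuously by the compact set $\Opt_\mu$.

If $\mu=1$, then by \eqref{out2} and Fact~\ref{marton}, the outputs of $W^n$ with inputs $(\hat\bX,\hat\bY)$ and $(\bX_*,\bY_*)$ are related by $\approx$. Apply Lemma~\ref{transfer} to the channel $W$ on $A\times B$ and take marginals. This gives \eqref{sparse}.

Let $\mu<1$. Let $\bZ^\circ$ be the output of the memoryless channel $y\mapsto Q_{t,y}$ with input $\bY$. Apply Marton's inequality for each value of $\bY$ and use \eqref{out1} and Jensen's inequality. This gives
\begin{equation}\label{swap}
(\bY,\bZ)\approx(\bY,\bZ^\circ).
\end{equation}
By \eqref{swap} and \eqref{out2}, the outputs of this channel with inputs $\hat\bY$ and $\bY_*$ are related by $\approx$. Its rows on $B$ are linearly independent by (a). Lemma~\ref{transfer} gives an $\omega\in(0,\frac12]$ with $\bY^\omega\approx\hat\bY^\omega\approx\bY_*^\omega$.

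To treat $\hat\bX$, define two memoryless channels. The channel $\Lambda$ maps $(x,*)$ to $*$, and maps $(x,y)$ to $(y,z)$ with $z\sim W_{xy}$. The channel $\Lambda'$ maps $*$ to $*$, and at time $t$ maps $y$ to $(y,z)$ with $z\sim Q_{t,y}$. With $\overset{d}{=}$ denoting equality in law, independence of $\bX$ and $\bY$ and \eqref{swap} give
\begin{align*}
\Lambda(\hat\bX,\bY_*^\omega)\approx\Lambda(\bX,\bY^\omega)&\overset{d}{=}(\bY,\bZ)^\omega\approx(\bY,\bZ^\circ)^\omega\\
&\overset{d}{=}\Lambda'(\bY^\omega)\approx\Lambda'(\bY_*^\omega)\overset{d}{=}\Lambda(\bX_*,\bY_*^\omega).
\end{align*}
The first and last words are the outputs, with inputs $\hat\bX$ and $\bX_*$, of the memoryless channel from $A$ to $(B\times\Z)\cup\{*\}$ given by
\[
T_t(y,z|x)=\omega\,q_t(y)W(z|x,y),\qquad T_t(*|x)=1-\omega.
\]
Its rows are linearly independent by (a). A second use of Lemma~\ref{transfer} proves \eqref{sparse} for some $\delta\le\omega$.

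\emph{Step 3: the contradiction.} Fix $k\in\K$. On $A\times B$, write
\begin{equation}\label{anova}
d_{k,t}(x,y)=I_{k,t}+a_t(x)+b_t(y)-f_{k,t}(x,y),
\end{equation}
where $a_t$ and $b_t$ have mean zero under $p_t$ and $q_t$, and $f_{k,t}$ satisfies \eqref{centered}. This decomposition is unique, and its terms are bounded by a constant $F$ that depends only on $w$. Put $a_t(*)=0$. By Jensen's inequality over the erasures and \eqref{sparse},
\[
\delta\,\Ex\Big|\sum_ta_t(\hat X_t)\Big|\le\Ex\Big|\sum_ta_t(\hat X_t^\delta)\Big|\le\Ex\Big|\sum_ta_t(X_{*,t}^\delta)\Big|+o(n)=o(n).
\]
The last step holds because the summands are independent, bounded and centered.

By Markov's inequality, we can keep a fraction $1-o(1)$ of the first user's messages so that $|\sum_ta_t(\hat x_{i,t})|+d_H(\bx_i,\hat\bx_i)=o(n)$ uniformly over them. Do the same for the second user, with $b_t$. Let $\bU$ and $\bV$ be $\hat\bX$ and $\hat\bY$ conditioned on the kept messages. They are independent and still satisfy \eqref{sparse}.

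Now apply Lemma~\ref{packing} again. For $k=2$, use all pairs and $P=\prod_tQ_t$. For $k=1$, use $P=\prod_tQ_{t,y_{j,t}}$ for each fixed $j$, and average over $j$. In both cases,
\[
\Ex\exp\Big\{-\sum_td_{k,t}(X_t,Y_t)\Big\}\le\frac{e^{o(n)}}{N_k}.
\]
Restrict the expectation to the kept messages, and substitute \eqref{anova} and \eqref{tight}. The result is
\[
\Ex\exp\Big\{\sum_tf_{k,t}(U_t,V_t)\Big\}\le e^{o(n)}.
\]
By Jensen's inequality, this remains true when the sum is multiplied by $\lambda=\min\{1,\delta^2/(2F)\}$. Lemma~\ref{fluct} then yields
\[
\sum_t\Ex_{p_t\times q_t}[f_{k,t}^2]=o(n)\qquad\text{for each }k\in\K.
\]
However, $\sum_{k\in\K}\Ex_{p_t\times q_t}[f_{k,t}^2]$ is a continuous function of $(p_t,q_t)\in\Opt_\mu$, and it is positive by (b). By compactness it is bounded away from zero. This is a contradiction. \qed

\subsection{Appendix A.3}

The proof of Theorem~\ref{generic} uses the following calculation. Here $\mathbb{R}^S/\mathbb{R}$ denotes the functions on $S$ modulo constants.

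\begin{lemma}\label{submersion}
Let $\pi$ have full support on a finite set $S$. On the positive channels $V:S\to\Z$ with distinct rows, the map $V\mapsto(D(V_s\|\pi V))_{s\in S}\in\mathbb{R}^S/\mathbb{R}$ has a surjective derivative everywhere.
\end{lemma}
\begin{proof}
Every nonzero linear functional on $\mathbb{R}^S/\mathbb{R}$ has the form $h\mapsto\Ex_\pi[\phi h]$, where $\phi\ne0$ and $\Ex_\pi\phi=0$. It suffices to find, for each such $\phi$, a direction in which this functional has a nonzero derivative. Put $Q=\pi V$ and $u_z(s)=V_s(z)/Q(z)$, so that $\Ex_\pi u_z=1$. Move each row $V_s$ in the direction $\phi(s)(V_s-Q)$. The derivative is
\begin{equation}\label{deriv}
\sum_zQ(z)\Big(\Ex_\pi[\phi^2(u_z-1)\log u_z]-\big(\Ex_\pi[\phi(u_z-1)]\big)^2\Big).
\end{equation}
Interpret $(u-1)/\log u$ as $1$ at $u=1$. By the Cauchy--Schwarz inequality,
\[
\big(\Ex_\pi[\phi(u_z-1)]\big)^2\le\Ex_\pi[\phi^2(u_z-1)\log u_z]\;\Ex_\pi\Big[\frac{u_z-1}{\log u_z}\Big].
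\]
The logarithmic mean satisfies $(u-1)/\log u\le(u+1)/2$, strictly if $u\ne1$. So the last factor is at most $1$, and it is less than $1$ unless $u_z\equiv1$. Hence every term of \eqref{deriv} is nonnegative, and the term for $z$ is positive if some $s$ has $\phi(s)\ne0$ and $u_z(s)\ne1$. Such $s$ and $z$ exist, because $\phi$ has at least two nonzero entries and at most one row equals $Q$.
\end{proof}

\emph{Step 1: removing null sets.} We work in the open set of positive channels with distinct rows, which has full measure. We use the parametric transversality theorem~\cite[Ch.~2]{GP} in the following form. Let $\Phi(W,\theta)\in\mathbb{R}^m$ be smooth, with a surjective derivative in $W$, and let $\theta$ range over an open subset of $\mathbb{R}^l$. Then, for almost every $W$, the set $\{\theta:\Phi(W,\theta)=0\}$ is empty if $l<m$ and countable if $l=m$.

Almost every $W$ has the following properties, for all $A\subset\X$ and $B\subset\Y$ with $|A|,|B|\ge2$.
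\begin{itemize}
\item[(G1)] No pair $(p,q)$ with supports $A,B$ makes $d_2$ constant on $A\times B$.
\item[(G2)] The set of $p$ with support $A$ that make $d_1$ additive on $A\times B$ is countable if $|B|=2$, and empty if $|B|>2$.
\item[(G3)] For $x\ne x'$ and $y\ne y'$, the vector $\nu=W_{xy}-W_{x'y}-W_{xy'}+W_{x'y'}$ has a nonzero sum over every nonempty proper subset of $\Z$.
\end{itemize}
For (G1), apply Lemma~\ref{submersion} with $S=A\times B$ and $\pi=p\times q$. Here $l=|A|+|B|-2$ is less than $m=|A||B|-1$. For (G2), fix $y_0\in B$ and let $\Phi$ list the differences $d_1(\cdot,y)-d_1(\cdot,y_0)\in\mathbb{R}^A/\mathbb{R}$ for $y\in B\setminus\{y_0\}$. The channels $W(\cdot|\cdot,y)$ can be varied separately, so Lemma~\ref{submersion} gives surjectivity. Here $l=|A|-1$ and $m=(|A|-1)(|B|-1)$. Property (G3) excludes finitely many hyperplanes.

Put $\tilde Q_y(z)=Q(z)^\mu Q_y(z)^{1-\mu}$. Direct differentiation gives
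\begin{equation}\label{grad}
\frac{\partial J_\mu}{\partial W(z|x,y)}=p(x)q(y)\log\frac{W(z|x,y)}{\tilde Q_y(z)}.
\end{equation}
Thus $G$ is locally Lipschitz in $(W,\mu)$. By the theorems of Rademacher and Fubini, for almost every $W$ and almost every $\mu\in(0,1)$, $G$ is differentiable with respect to the channel at $(W,\mu)$. For the fixed weight $\mu=1$, Rademacher's theorem gives the same for almost every $W$.

Fix such a point $(W,\mu)$, with (G1)--(G3) and $G(\mu)>\max\{C_X,\mu C_Y\}$. The last inequality implies that both supports of every maximizer have at least two letters.

\emph{Step 2: common supports.} Let $(p,q)\in\Opt_\mu$ have supports $A,B$, and put $d=(1-\mu)d_1+\mu d_2$. Stationarity in $p$ and in $q$ gives
\begin{equation}\label{kkt}
\sum_yq(y)d(x,y)=G(\mu)\ \ (x\in A),\qquad\sum_xp(x)d(x,y)=G(\mu)\ \ (y\in B).
\end{equation}
As a function of the channel, $J_\mu(p,q)$ lies below $G$ and touches it at $W$. Their gradients therefore agree. By \eqref{grad}, the elements
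\begin{equation}\label{Gamma}
\Gamma(x,y)\triangleq p(x)q(y)\log(W_{xy}/\tilde Q_y)\in\mathbb{R}^\Z/\mathbb{R}
\end{equation}
are the same for all maximizers.

Let $\bar Q_y$ be $\tilde Q_y$ normalized to have sum one. For $(x,y)\in A\times B$, we have $\Gamma(x,y)=0$ exactly when $W_{xy}=\bar Q_y$. For each $y$ this happens for at most one $x$. So every $y\in B$ has an $x\in A$ with $\Gamma(x,y)\ne0$.

Suppose that some $x\in A$ had $\Gamma(x,y)=0$ for all $y\in B$. Since
\[
d(x,y)=D(W_{xy}\|\bar Q_y)-\log\sum_z\tilde Q_y(z),
\]
every other $x'\in A$ would have $d(x',y)>d(x,y)$ for all $y\in B$. This contradicts \eqref{kkt}. Hence $A$ and $B$ are the two projections of the set $\{\Gamma\ne0\}$, and they do not depend on the maximizer.

\emph{Step 3: condition (a).} For $\mu=1$ and $|\Z|\ge|\X||\Y|$, almost every channel has linearly independent rows. Let $\mu<1$, and suppose that $\sum_{x\in A}h(x)W_{xy}=0$ for all $y\in B$. Then $\sum_xh(x)=0$, and $p+sh$ is a distribution for small $|s|$. Replacing $p$ by $p+sh$ changes neither $Q$ nor $Q_y$ for $y\in B$. So $J_\mu$ is affine in $s$. It is maximal at $s=0$, hence constant, and $(p+sh,q)$ is also a maximizer. Since $\Gamma$ is unchanged and every $x\in A$ has a $y$ with $\Gamma(x,y)\ne0$, \eqref{Gamma} forces $h=0$.

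If $\sum_{y\in B}h(y)Q_y=0$, the same argument applied to $(p,q+sh)$ gives $h=0$.

\emph{Step 4: condition (b).} If $d$ is additive on $A\times B$, then \eqref{kkt} makes it constant there. For $\mu=1$, this contradicts (G1), and the proof is complete.

For $\mu<1$, let $\mathcal N$ be the set of all pairs $(p,q)$ whose supports $A,B$ have at least two letters each, for which the $Q_y$, $y\in B$, are distinct and both $d_1$ and $d_2$ are additive on $A\times B$. This set depends only on $W$. By Step~3, it contains every maximizer that violates (b).

We claim that $\mathcal N$ is countable. By (G2), $B=\{y,y'\}$ and $p$ belongs to a countable set. Fix $B$ and $p$, choose $x\ne x'$ in $A$, and let $\nu$ be as in (G3). Put $s=q(y')$ and $\kappa_z=Q_{y'}(z)/Q_y(z)-1$. Additivity of $d_2$ requires the function
\[
s\mapsto\sum_z\nu(z)\log(1+s\kappa_z)
\]
to take one prescribed value. Its derivative is the rational function $\sum_z\nu(z)\kappa_z/(1+s\kappa_z)$. The $\kappa_z$ take both signs, so the set of $z$ at which $\kappa_z$ attains its maximum $\kappa^*>0$ is a nonempty proper subset of $\Z$. By (G3), the derivative has a pole at $-1/\kappa^*$ and is not identically zero. By Rolle's theorem, only finitely many $s$ are possible. This proves the claim.

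Finally, a pair in $\mathcal N$ is a maximizer for at most one weight. Otherwise $(1-\mu)d_1+\mu d_2$ would be constant on $A\times B$ for two values of $\mu$, so $d_2$ would be constant, contrary to (G1). Thus (b) excludes only countably many further weights. \qed

\subsection{Appendix A.4}

\emph{Proof of Lemma \ref{binning}.} Let $\Sigma$ be the sum of $K$ numbers sampled without replacement from a list with entries in $[0,b]$ and mean at most $m$. By Hoeffding's comparison with independent sampling~\cite[Thm.~4]{Hoeffding}, $\Ex e^{\Sigma/b}\le(1+(e-1)m/b)^K\le e^{2Km/b}$. Hence
\begin{equation}\label{chernoff}
\Pr\{\Sigma>2Km+bL\}\le e^{-L}<\frac1{M_XM_Y}.
\end{equation}

In the matrix $(e_{ij})$, keep $M_X'$ rows and $M_Y'$ columns whose means are at most $2\epsilon$. Every row and column of the resulting submatrix has mean at most $4\epsilon$. Split its columns at random into groups $\mathcal J$ of size $K_Y$, discarding the remainder. By \eqref{chernoff} and the union bound, some splitting satisfies
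\[
s(i,\mathcal J)\triangleq\sum_{j\in\mathcal J}e_{ij}\le b\triangleq8K_Y\epsilon+L\qquad\text{for all kept }i\text{ and all }\mathcal J.
\]
For each $\mathcal J$, the mean of $s(i,\mathcal J)$ over the kept rows is at most $4K_Y\epsilon$. Split the rows into groups $\mathcal I$ of size $K_X$ in the same way. Some splitting satisfies
\[
\sum_{i\in\mathcal I}s(i,\mathcal J)\le8K_XK_Y\epsilon+bL\qquad\text{for all }\mathcal I,\mathcal J.
\]
Take the groups as messages. Each encoder sends a uniformly chosen member of its group, and the decoder reports the groups of the decoded pair. Dividing the last inequality by $K_XK_Y$ gives the stated bound. \qed

\emph{Proof of Theorem \ref{law}, lower bound.} The feasible set in \eqref{identity} contains $r=0$. It is closed by upper semicontinuity, and it is bounded because $R+r\in\R_{av}$ for every feasible $r\ne0$. So the maximum exists.

Let $r$ be feasible, with $E=r_X+r_Y>0$. Take a sequence of codes with rates at least $R+r-o(1)$ and average error $\epsilon\le e^{-n(E-o(1))}$. Since $(1-\epsilon)M_XM_Y\le|\Z|^n$, we have $L=O(n)$. Apply Lemma~\ref{binning} with $K_X=\min\{\lfloor e^{nr_X}\rfloor,M_X'\}$ and the corresponding $K_Y$. The resulting codes have randomness rates $\rho$, rates at least $R-o(1)$, and maximal error at most $e^{-n(E-o(1))}$.

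\emph{Upper bound.} Take $\gamma$ from Theorem~\ref{converse}. Let $\zeta\in(0,1)$ be the largest Bhattacharyya coefficient $\sum_z\sqrt{W_{xy}(z)W_{x'y'}(z)}$ of two different rows. Put
\begin{equation}
\theta=\frac{\gamma}{4\log(1/w)},\qquad E_0=\frac\theta2\log\frac1\zeta,\qquad\eta=\min\{\gamma,\mu E_0\}.
\end{equation}
Let $R_X+\mu R_Y>G(\mu)-\eta$. Consider a sequence of randomized codes with randomness rates $\rho$, rates at least $R-o(1)$, and maximal error $\epsilon\le e^{-n(E-o(1))}$, where $0<E<\infty$. We must find a feasible $r$ with $r_X+r_Y=E$.

Let $a_i$ be the largest mass that $\alpha_i$ gives to a Hamming ball of radius $\theta n$, and let $a$ be a median of the $a_i$. Call $i$ \emph{heavy} if $a_i\ge a$ and \emph{light} if $a_i\le a$. Each class contains at least half of the messages. Define $b_j$, $b$ and the two classes for the second user in the same way. Considering the largest atom of $\alpha_i$ shows that $a\ge\max\{e^{-n\rho_X},|\X|^{-n}\}$, and similarly for $b$. Along a subsequence there are therefore finite limits
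\[
-\tfrac1n\log a\to s_X\le\rho_X,\qquad-\tfrac1n\log b\to s_Y\le\rho_Y.
\]

First consider the heavy messages. The centers of their best balls, with the original decoding sets, form a deterministic code with rates at least $R-o(1)$. By Theorem~\ref{converse}, for large $n$ some heavy pair $(i,j)$ has centers that reach $D_{ij}$ with probability at most $e^{-n\gamma}$. Moving the two words within their balls changes at most $2\theta n$ positions. This raises the probability to at most $w^{-2\theta n}e^{-n\gamma}=e^{-n\gamma/2}\le\frac12$. Hence $\epsilon\ge ab/2$, and so
\begin{equation}\label{spread}
s_X+s_Y\ge E.
\end{equation}

Now consider the light messages. Put $E'=\min\{E,E_0\}$. By \eqref{spread}, we can choose $r_X\in[0,s_X]$ and $r_Y\in[0,s_Y]$ with $r_X+r_Y=E'$. Let
\[
K_X=\big\lceil\min\{e^{nr_X},1/(8a)\}\big\rceil=e^{n(r_X+o(1))},
\]
and define $K_Y$ in the same way. Independently draw $K_X$ words from $\alpha_i$ for each light $i$, and $K_Y$ words from $\beta_j$ for each light $j$. Call a draw \emph{isolated} if no other draw for the same message lies within distance $\theta n$ of it. A draw of the first user fails to be isolated with probability at most $(K_X-1)a\le\frac18$, and the same bound holds for the second user.

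By Markov's inequality, for each user, the probability that more than half of the draws fail is at most $\frac14$. The average of $W^n(D_{ij}^c|\bx,\by)$ over all pairs of draws, with $(i,j)$ their messages, exceeds $3\epsilon$ with probability at most $\frac13$. Since $\frac14+\frac14+\frac13<1$, some outcome avoids all three events. Fix it, and use the isolated draws as the codewords of a deterministic code. Its sizes are at least $K_XM_X/4$ and $K_YM_Y/4$.

Decode in two stages. The first stage finds $(i,j)$ using the sets $D_{ij}$. At least a quarter of the pairs were kept, so its average error is at most $12\epsilon$. The second stage selects the most likely pair of codewords among those belonging to $(i,j)$. There are at most $K_XK_Y$ such pairs, and any two of them differ in more than $\theta n$ positions. By the union and Bhattacharyya bounds, the total average error is at most
\[
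12\epsilon+K_XK_Y\zeta^{\theta n}\le e^{-n(E-o(1))}+e^{-n(2E_0-E'-o(1))}\le e^{-n(E'-o(1))}.
\]
Thus $E^*_{av}(R+r)\ge E'=r_X+r_Y$, and $r$ is feasible. In particular $R+r\in\R_{av}$, which gives
\[
\mu E'\le r_X+\mu r_Y\le G(\mu)-(R_X+\mu R_Y)<\eta\le\mu E_0.
\]
Therefore $E'<E_0$, so $E'=E$, as required. \qed

\begin{thebibliography}{99}

\bibitem{Ahlswede71} R. Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Inf. Theory}, 1971.

\bibitem{Liao} H. Liao, ``Multiple access channels,'' Ph.D. dissertation, Univ. of Hawaii, 1972.

\bibitem{Dueck} G. Dueck, ``Maximal error capacity regions are smaller than average error capacity regions for multi-user channels,'' \emph{Probl. Control Inf. Theory}, vol.~7, 1978.

\bibitem{AC} R. Ahlswede and N. Cai, ``Semi-noisy deterministic multiple access channels: Coding theorems for list codes and codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

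\bibitem{UL} R. Urbanke and Q. Li, ``The zero-error capacity region of the 2-user synchronous BAC is strictly smaller than its Shannon capacity region,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 1998.

\bibitem{Zhang} R. Zhang, ``Improved upper bound for Lindstr\"om's unique-sum problem,'' arXiv:2608.05762, 2026.

\bibitem{Yu} L. Yu, ``A continuous projection converse and a weighted construction for uniquely decodable code pairs,'' arXiv:2609.33625, 2026.

\bibitem{NPA08} A. Nazari, S. S. Pradhan and A. Anastasopoulos, ``A new sphere-packing bound for maximal error exponent for multiple-access channels,'' arXiv:0803.3645, 2008.

\bibitem{WK} F. Wei and O. Kosut, ``A wringing-based proof of a second-order converse for the multiple-access channel under maximal error probability,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021.

\bibitem{YT} R. C. Yavas and V. Y. F. Tan, ``Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels,'' arXiv:2612.18352, 2026.

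\bibitem{NPA10} A. Nazari, S. S. Pradhan and A. Anastasopoulos, ``A new upper bound on the average error exponent for multiple-access channels,'' arXiv:1010.1322, 2010.

\bibitem{Cai} N. Cai, ``The maximum error probability criterion, random encoder, and feedback, in multiple input channels,'' \emph{Entropy}, vol.~16, 2014.

\bibitem{NEL} P. Noorzad, M. Effros and M. Langberg, ``Can negligible cooperation increase network reliability?'' arXiv:1601.05769, 2016.

\bibitem{LH} Y.-S. Liu and B. L. Hughes, ``A new universal random coding bound for the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{PV} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

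\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.

\bibitem{GP} V. Guillemin and A. Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\end{thebibliography}

\end{document}
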